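# Least Favorable Distributions from Tree Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

When only low order marginals of the features and label are known, robust prediction guards against the worst distribution that has those marginals. The worst distribution normally changes with the loss. We ask whether a single one can serve for all losses in the setting of Wald and Globerson, where the marginals follow the edges of a tree.

For a binary label, the answer is governed by the size $k$ of a maximum matching in the tree. One distribution always attains a $1/\gamma_k$ fraction of the worst case risk of every nonnegative loss, where $\gamma_k=\inf_{c>0}(1+kc)\ln(1+1/c)$. This constant is optimal for every $k$. The optimal factor is $1$ on stars, and on every other tree it is at least $2$ and equals $\ln k+\ln\ln k+O(1)$. A near optimal distribution can be found in polynomial time. With a cycle or a third label, no factor depending only on the graph is possible.

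## 1 Introduction

A joint model of features $X$ and a label $Y$ makes a claim about how predictable $Y$ is. For each loss, its conditional probabilities determine the risk that an optimal predictor would incur. If the model was fitted to a few marginals, this claim can be far more optimistic than the data justify.

For example, let $Y$ be a fair bit, and suppose we know only that each of $n$ binary features agrees with $Y$ with probability $0.9$, whatever the value of $Y$. The maximum entropy model treats the features as independent witnesses and reports an exponentially small error. But the features might all be equal, in which case the error is $0.1$. This second distribution is the worst case for *every* loss, since under any other one a predictor can still ignore all features but the first. Does such a distribution still exist when we know marginals of overlapping pairs of features?

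The work of Wald and Globerson [17] gives a reason to ask. They study all distributions with given tree structured marginals, and prove that over this class

$$\min_p p(y\mid x)=\frac{\min_p p(x,y)}{\min_p p(x,y)+\max_p\sum_{\bar y\ne y}p(x,\bar y)}. \tag{1}$$

Identities of this form are known for classes with submodular upper probabilities [20]. For those classes, the Huber–Strassen theorem [12] supplies one worst case for all tests. The minimizer in (1), however, is chosen separately for each query.

We determine how much of the Huber–Strassen conclusion holds on trees. It fails as soon as the tree has two disjoint edges. It holds up to a logarithmic factor that does not depend on the marginals or on the number of feature values. We find this factor exactly in terms of the matching number, and up to an additive constant for each individual tree.

## 2 Problem Setup

The features $X_1,\dots,X_n$ take finitely many values and are the nodes of a connected graph $G=(V,E)$ with at least one edge. Until Section 5.2, $G$ is a tree and $Y\in\{0,1\}$. We are given the marginals $\mu_e(x_e,y)$, $e\in E$, of an unknown distribution $p^*$. As in [17], $\mathcal P(\mu)$ is the set of all distributions with these marginals. Everything below is homogeneous, so we do not insist that the total mass be one.

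A *cell* is a pair $(e,x_e)$. For a measure $\nu\ge0$ on feature assignments, $|\nu|$ is its total mass and $M\nu$ is its vector of cell masses. Write $p^y=p(\cdot,y)$ and $\mu^y=\mu(\cdot,y)$, so that $\mathcal P(\mu)$ is defined by $Mp^0=\mu^0$ and $Mp^1=\mu^1$. For a vector $\alpha$ indexed by cells, let $\alpha(x)=\sum_e\alpha_e(x_e)$. Then $\alpha\cdot M\nu=\sum_x\nu(x)\alpha(x)$.

Let $\mathcal M_L$ be the cone of nonnegative cell vectors in which edges that share a node induce the same marginal on it. For $\tilde\mu\in\mathcal M_L$, the common total mass of the edges is denoted by $Z(\tilde\mu)$.

### 2.1 The Least Favorable Distribution Problem

A *loss* is a function $L(a,y)\ge0$, where $a$ ranges over any set of actions. Its Bayes risk and worst case risk are

$$R(p,L)=\sum_x\inf_a\sum_y p(x,y)L(a,y),\qquad R^*(L)=\sup_{p\in\mathcal P(\mu)}R(p,L).$$

For finitely many actions, the minimax theorem shows that $R^*(L)$ is the smallest risk a randomized predictor can guarantee from $\mu$.

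**Definition 1.** For $C\ge1$, a distribution $p\in\mathcal P(\mu)$ is *$C$-least favorable* if $R(p,L)\ge R^*(L)/C$ for every loss $L$. We denote by $C(G)$ the infimum of the $C$ for which every $\mu$ on $G$, over any finite sets of feature values, admits such a distribution.

A $C$-least favorable model never understates the Bayes risk of $p^*$ by more than a factor of $C$, whatever the task. For $C=1$ it is a least informative element of $\mathcal P(\mu)$ in Blackwell's order [2]. Our goal is to calculate $C(G)$.

## 3 Related Work

Worst case distributions under moment constraints are well understood when the loss is fixed [11, 9]. Eban, Mezuman and Globerson [7] study minimax classification from pairwise marginals. From Wald and Globerson [17] we take the reduction of upper probabilities on trees to a packing LP, which is a maximum flow problem on chains, and its dual description as a fractional set cover.

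The closest result on all losses at once is due to de Oliveira, Ishii and Lin [5]. They show that a $1$-least favorable distribution exists when the label is binary and the marginals *do not overlap* in any feature. This rests on the lattice structure of Blackwell's order for two states [1, 13]. Conditioning on the center extends their result to stars, which is the case $k=1$ below. Bertschinger and Rauh [1] show that the lattice property fails for three states. We are not aware of earlier results for other trees, or on approximate versions in either setting.

The constant $\gamma_k$ is known in a different role. Vovk and Wang [15] show that it is the smallest multiplier that turns the harmonic mean of $k$ dependent p-values into a p-value. We borrow three tools from the literature on dependent risks: truncated linear dual functions [8], the splitting of a threshold among comonotone variables [6], and extremal couplings built from complete mixability [18, 19].

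Our lower bounds use a sequence of growing packing problems with incompatible optima. This idea comes from online packing [3], where it gives a factor of $2$ for fractional matching in graphs [10] and $(1+o(1))\ln k$ in hypergraphs of rank $k$ [14]. There, the available hyperedges can be prescribed freely. Here only cells can be prescribed, and cells of different assignments recombine into new assignments. Controlling this recombination on an arbitrary tree is the main task in the lower bound.

## 4 Constructing Least Favorable Distributions

We first reduce Definition 1 to a one parameter family of flow problems. We then show that these can be solved together up to the factor $\gamma_k$, and that this can be done efficiently. All proofs are in the appendix.

### 4.1 From All Losses To a Family of Flows

For $t>0$, define

$$r_p(t)=\sum_x\min\{p^0(x),\,t\,p^1(x)\},\qquad f(t)=\max_{p\in\mathcal P(\mu)}r_p(t).$$

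These are the Bayes risk and worst case risk of classification when the two types of error cost $1$ and $t$.

**Lemma 4.1.** *A distribution $p\in\mathcal P(\mu)$ is $C$-least favorable if and only if $r_p(t)\ge f(t)/C$ for all $t>0$. Moreover, on a tree,*

$$f(t)=\max\{Z(\tilde\mu):\ \tilde\mu\in\mathcal M_L,\ \tilde\mu\le\min(\mu^0,t\mu^1)\}. \tag{2}$$

The first statement is the classical reduction for two states [2]. The second is the LP of [17, Thm. 4.2] with capacities that grow with $t$. Enlarging a maximum flow may require rerouting it, whereas a single distribution must commit to one routing.

### 4.2 One Distribution For All Flows

Let

$$\psi_k(c)=(1+kc)\ln(1+1/c),\qquad\gamma_k=\inf_{c>0}\psi_k(c).$$

Thus $\gamma_1=1$, $\gamma_2=2$, $\gamma_3\approx2.75$ and $\gamma_{100}\approx7.46$. For $k\ge2$, taking $c=1/(k\ln k)$ gives $\gamma_k\le\ln k+\ln\ln k+O(1)$.

**Theorem 4.2.** *Let $G$ be a tree whose maximum matching has $k$ edges. For every $\mu$ on $G$ there is a $\gamma_k$-least favorable distribution.*

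The proof takes an optimal dual solution for a mixture of classification problems and extracts from it a fractional cover for each $t$. Treating the edges separately would give $\gamma_{|E|}$. To reach $\gamma_k$, we show that all edges at one node can be charged as a single term.

### 4.3 Efficient Calculation

Although $p$ has exponentially many entries, the best factor for a given instance can be approached with an LP of polynomial size.

**Theorem 4.3.** *Suppose rational marginals $\mu$ on a tree admit a $C$-least favorable distribution. Given $\mu$ and a rational $\varepsilon>0$, a $(1+\varepsilon)C$-least favorable distribution can be computed in time polynomial in the input size and $1/\varepsilon$. Each of $p^0,p^1$ is returned as a sum of polynomially many tree structured measures.*

In particular, the conditional probabilities $p(y\mid x)$ of this model can be evaluated efficiently.

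## 5 Lower Bounds

### 5.1 Conflicting Flows on Trees

Consider measures $\nu_1,\dots,\nu_N\ge0$ on feature assignments. Call $x$ *$j$-reachable* if each of its cells has positive mass under $\nu_1+\dots+\nu_j$.

**Lemma 5.1.** *Let $G$ be a tree, let $\alpha\ge0$ be a cell vector, and let $d_1>\dots>d_N>d_{N+1}=0$. Suppose that $\alpha(x)\ge d_j$ whenever $x$ is $j$-reachable. Let $\kappa=\max_jM\nu_j$, the maximum being taken cell by cell. Then*

$$\sum_{j=1}^N(d_j-d_{j+1})\,|\nu_j|\ \le\ C(G)\;\alpha\cdot\kappa .$$

To illustrate, take a chain made of $k=2^s$ consecutive pairs of nodes. For a dyadic interval of pairs, consider the assignment that is $-1$ before the interval, $0$ on it and $+1$ after it. For $j=1,\dots,s+1$, let $\nu_j$ give unit mass to each such assignment whose interval has length $d_j=k/2^{j-1}$. Let $\alpha$ count the pairs in state $(0,0)$. A $j$-reachable assignment has a nonempty run of zeros whose ends lie at multiples of $d_j$, so the hypothesis holds. Since $\alpha\cdot\kappa=k$, we get $C(G)\ge1+\frac12\log_2k$.

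Finer constructions match Theorem 4.2. The *spider with $k$ legs* consists of a center with $k$ paths of two edges attached. Its maximum matching has $k$ edges.

**Theorem 5.2.**

1. *For every $k\ge1$, the spider with $k$ legs has $C(G)=\gamma_k$.*
2. *Every tree whose maximum matching has $k\ge2$ edges satisfies $C(G)\ge2$ and*
$$C(G)=\ln k+\ln\ln k+O(1),$$
*where the error is bounded by an absolute constant.*

Hence an exact least favorable distribution is guaranteed only on stars. On the chain of four features the optimal factor is already exactly $2$.

### 5.2 Cycles and Multiclass Problems

Both assumptions of Theorem 4.2 are needed for any finite bound.

**Theorem 5.3.** *With a binary label, $C(G)=\infty$ for every graph that contains a cycle. With three labels, $C(G)=\infty$ for every tree with at least two edges.*

The second example uses only two nonconstant features, whose marginals do not overlap. So the existence result of [5] has no constant factor extension to three states, even for two sources.

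## 6 Discussion

Tree marginals satisfy the identity (1) exactly, but they satisfy the Huber–Strassen conclusion only approximately. For a binary label, the optimal factor is $1$ on stars, $\ln k+\ln\ln k+O(1)$ on other trees, and infinite on all other connected graphs.

We have not determined whether $C(G)=\gamma_k$ for every tree. The chain of six features is a smallest open case. Our lower bounds use widely spread error costs, and the sharp ones use many feature values, so restricting either may give smaller factors. Finally, the guarantee concerns the risks that the model reports. We do not claim that its Bayes predictor is close to minimax.

---

# Proofs

On a tree, every $\tilde\mu\in\mathcal M_L$ equals $M\nu$ for a tree structured measure $\nu\ge0$, namely the root marginal times the conditionals of children given parents [16]. We use two consequences, both of which appear in [17] in essence.

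**(T1)** If $M\nu\le\mu^y$, there is $p^y\ge\nu$ with $Mp^y=\mu^y$. To see this, realize $\mu^y-M\nu\in\mathcal M_L$ and add the result to $\nu$.

**(T2)** For any function $h\ge0$, (T1) and LP duality give

$$\max_{p^y\ge0,\ Mp^y=\mu^y}\ \sum_xp^y(x)h(x)=\min\{\alpha\cdot\mu^y:\ \alpha\ge0,\ \alpha(x)\ge h(x)\ \ \forall x\}.$$

We also use the minimax theorem [4] for continuous concave–convex functions on compact convex sets.

## A Proof of Lem. 4.1

The condition $r_p\ge f/C$ is necessary because $r_p(t)$ is a Bayes risk. For sufficiency, first let $L$ have finitely many actions, and put $\Phi(u,v)=\min_a\{uL(a,0)+vL(a,1)\}$. The function $\Phi(\cdot,1)$ is nonnegative, nondecreasing, concave and piecewise linear. If its slope drops by $w_i$ at $t_i$, then by homogeneity

$$\Phi(u,v)=c_0u+c_1v+\sum_iw_i\min(u,t_iv),\qquad c_0,c_1\ge0 .$$

Therefore $R(p',L)=c_0Z(\mu^0)+c_1Z(\mu^1)+\sum_iw_ir_{p'}(t_i)$ for every $p'\in\mathcal P(\mu)$. This is at most $C\,R(p,L)$.

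For a general loss, keep finitely many actions that nearly attain $R(p,L)$. Removing actions cannot decrease $R^*$, so the finite case applies.

For (2), the measure $\nu=\min(p^0,tp^1)$ gives a feasible point $M\nu$ of value $r_p(t)$. Conversely, let $M\nu$ be feasible. By (T1) there is $p\in\mathcal P(\mu)$ with $p^0\ge\nu$ and $p^1\ge\nu/t$, and then $r_p(t)\ge|\nu|$. ∎

## B Proof of Thm. 4.2

A *cover* is a cell vector $\delta\ge0$ with $\delta(x)\ge1$ for all $x$. A cell vector $\delta\ge0$ is *light* if $\sum_{e\ni v}\delta_e(x_e)\le1$ for every node $v$ and assignment $x$. The proof rests on two lemmas, which are proved in Section B.2.

**Lemma B.1.** *On a tree, for every cover $\beta$ there is a light cover $\delta\le\beta$.*

**Lemma B.2.** *Let $G$ be a tree whose maximum matching has $k$ edges. Fix $\tilde\mu\in\mathcal M_L$, $\alpha\ge0$ and $c>0$. There are cell vectors $\beta_s\ge0$ for $s>0$, and a continuous function $Q:(0,\infty)\to[0,\infty)$, such that:*

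1. *$\alpha(x)\ge s$ implies $\beta_s(x)\ge1$;*
2. *$\delta\cdot\tilde\mu\le Q(s)$ for every light $\delta\le\beta_s$;*
3. *$\int_0^\infty Q(s)\,ds=\psi_k(c)\,\alpha\cdot\tilde\mu$.*

### B.1 Deriving the Theorem

It suffices to prove that for all $t_1,\dots,t_N>0$ and every probability vector $w$,

$$\sum_iw_if(t_i)\le\gamma_k\Lambda,\qquad\text{where }\ \Lambda=\max_{p\in\mathcal P(\mu)}\sum_iw_ir_p(t_i). \tag{3}$$

Indeed, $\sum_iw_i(\gamma_kr_p(t_i)-f(t_i))$ is concave in $p$ and linear in $w$. By (3) and the minimax theorem, some $p$ satisfies $\gamma_kr_p(t_i)\ge f(t_i)$ for all $i$. Since $\mathcal P(\mu)$ is compact, some $p$ then satisfies this inequality for all $t>0$, and Lemma 4.1 applies.

**A dual solution for the mixture.** Let $\tau$ be the nonincreasing step function on $(0,1)$ that takes the value $t_i$ on an interval of length $w_i$. The function $\Gamma(s)=\int_s^1\tau$ is convex and decreasing. For $u,v\ge0$,

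$$\sum_iw_i\min(u,t_iv)=\int_0^1\min(u,\tau(s)v)\,ds=\min_{s\in[0,1]}\{us+v\Gamma(s)\},$$

because $u\le\tau(s)v$ holds on an initial interval. A second use of the minimax theorem gives a function $\sigma$ from assignments to $[0,1]$ with

$$\Lambda=\max_{p^0}\sum_xp^0(x)\sigma(x)+\max_{p^1}\sum_xp^1(x)\Gamma(\sigma(x)).$$

By (T2) there are $\alpha^0,\alpha^1\ge0$ such that

$$\alpha^0(x)\ge\sigma(x),\qquad\alpha^1(x)\ge\Gamma(\sigma(x)),\qquad\Lambda=\alpha^0\cdot\mu^0+\alpha^1\cdot\mu^1 .$$

**A cover for each cost.** Fix $c>0$, and apply Lemma B.2 to $(\mu^y,\alpha^y)$ to obtain $\beta^y_s$ and $Q^y$. Fix $s\in(0,1)$. If $\sigma(x)\ge s$ then $\alpha^0(x)\ge s$, and otherwise $\alpha^1(x)\ge\Gamma(s)$. Hence $\beta^0_s+\beta^1_{\Gamma(s)}$ is a cover.

Take a light cover $\delta$ below it, and split it as $\delta=\delta^0+\delta^1$ with $0\le\delta^0\le\beta^0_s$ and $0\le\delta^1\le\beta^1_{\Gamma(s)}$. Both parts are light. Since $\delta^0(x)+\delta^1(x)\ge1$, we have for all $p$, $t$ and $x$

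$$\min\{p^0(x),tp^1(x)\}\le\delta^0(x)p^0(x)+t\,\delta^1(x)p^1(x).$$

Summing over $x$ with $t=\tau(s)$ gives

$$f(\tau(s))\le\delta^0\cdot\mu^0+\tau(s)\,\delta^1\cdot\mu^1\le Q^0(s)+\tau(s)\,Q^1(\Gamma(s)).$$

Integrate over $s\in(0,1)$, using $\Gamma'=-\tau$ in the last term:

$$\sum_iw_if(t_i)\le\int_0^\infty Q^0+\int_0^\infty Q^1=\psi_k(c)\,\Lambda .$$

Taking the infimum over $c$ proves (3). ∎

### B.2 Proofs of Lem. B.1 and Lem. B.2

*Proof of Lem. B.1.* Among covers $\delta\le\beta$, take one with the smallest sum of entries. Every cell of positive weight then belongs to an assignment $z$ with $\delta(z)=1$, since otherwise its weight could be lowered.

Fix $v$ and $x$. For $e\ni v$, the *branch* of $e$ consists of $e$ and the edges beyond it as seen from $v$. Let $m_e$ be the smallest $\delta$-weight of this branch over assignments with value $x_v$ at $v$. The branches share only $v$, so these minima can be attained together, and $\sum_{e\ni v}m_e\ge1$.

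Suppose $\delta_e(x_e)>0$ for some $e\ni v$, as otherwise there is nothing to prove. For any such $e$, take $z$ with $z_e=x_e$ and $\delta(z)=1$. Then $1=\delta(z)\ge\sum_{e'\ni v}m_{e'}\ge1$. So the sum equals $1$ and $z$ attains the minimum in every branch. In particular $\delta_e(x_e)\le m_e$. Summing over $e\ni v$ shows that $\delta$ is light. ∎

*Proof of Lem. B.2.* By König's theorem, $G$ has a minimum vertex cover $K$ of size $k$. Assign each edge to one of its endpoints in $K$, and let $E_v$ be the set of edges assigned to $v$. By minimality, each $E_v$ is nonempty.

Fix $v\in K$ and a value $b$ of $X_v$. For each $e\in E_v$, the cells of $e$ with $x_v=b$ have the same total mass $\tilde\mu_v(b)$. Lay them along $[0,\tilde\mu_v(b))$ in increasing order of $\alpha_e$, giving each an interval whose length is its mass. Let $z_e(\omega)$ be the cell at position $\omega$, and put

$$A_e(\omega)=\alpha_e(z_e(\omega)),\qquad A_{v,b}(\omega)=\sum_{e\in E_v}A_e(\omega).$$

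The vectors $(A_e(\omega))_{e\in E_v}$ form a finite chain in the coordinatewise order. Draw a polygonal path from the origin through these vectors in order, and continue it to infinity in the direction $(1,\dots,1)$.

Given $s$, let $\lambda=s/(1+kc)$, and let $(\theta_e(b))_{e\in E_v}$ be the point of the path with coordinate sum $c\lambda$. This point is comparable with every vector of the chain, so

$$\sum_{e\in E_v}[A_e(\omega)-\theta_e(b)]_+=[A_{v,b}(\omega)-c\lambda]_+ . \tag{4}$$

For $e\in E_v$ define $\beta_{s,e}(x_e)=[\alpha_e(x_e)-\theta_e(x_v)]_+/\lambda$. Then $\beta_s(x)\ge\alpha(x)/\lambda-kc$, which gives the first property.

Now let $\delta\le\beta_s$ be light. The cells $z_e(\omega)$, $e\in E_v$, belong to a common assignment, so their total $\delta$-weight is at most $1$. By (4) it is also at most $[A_{v,b}(\omega)/\lambda-c]_+$. This gives the second property with

$$Q(s)=\sum_{v\in K}\sum_b\int_0^{\tilde\mu_v(b)}\min\Big\{1,\Big[\frac{(1+kc)A_{v,b}(\omega)}{s}-c\Big]_+\Big\}\,d\omega .$$

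For any $A\ge0$, integration over level sets gives

$$\int_0^\infty\min\Big\{1,\Big[\frac{(1+kc)A}{s}-c\Big]_+\Big\}\,ds=\int_0^1\frac{(1+kc)A}{c+u}\,du=\psi_k(c)\,A .$$

Since $\sum_{v,b}\int A_{v,b}(\omega)\,d\omega=\alpha\cdot\tilde\mu$, the third property follows. ∎

## C Proof of Thm. 4.3

Let $S$ be a shortest nonempty list of consecutive powers of $1+\varepsilon$ whose range $[s_-,s_+]$ contains the ratio $\mu^0/\mu^1$ of every cell where both entries are positive. Its length, and the bit size of its elements, are polynomial. Compute $f$ on $S$ using (2). Then maximize $\eta\le1$ over $\tilde\mu_s\in\mathcal M_L$, $s\in S$, subject to

$$\sum_s\tilde\mu_s\le\mu^0,\qquad\sum_s\tilde\mu_s/s\le\mu^1,\qquad\sum_sZ(\tilde\mu_s)\min(1,t/s)\ge\eta f(t)\quad\forall t\in S .$$

**The optimum is at least $1/C$.** Let $p$ be $C$-least favorable. We define measures $\nu_s$ one assignment at a time, leaving all unspecified values zero.

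- If $p^0(x)\ge s_+p^1(x)$, set $\nu_{s_+}(x)=s_+p^1(x)$.
- Otherwise, if $p^0(x)\le s_-p^1(x)$, set $\nu_{s_-}(x)=p^0(x)$.
- Otherwise $p^0(x)/p^1(x)$ lies between consecutive $s,s'\in S$. Write $(p^0(x),p^1(x))=\nu_s(x)(1,1/s)+\nu_{s'}(x)(1,1/s')$ with nonnegative coefficients.

For $t\in S$, the function $\min(u,tv)$ is linear on the cone between two consecutive rays. Hence in all three cases

$$\sum_s\nu_s(x)\min(1,t/s)=\min\{p^0(x),tp^1(x)\}.$$

So $\tilde\mu_s=M\nu_s$ is feasible with $\eta=1/C$.

**From a solution to a distribution.** Realize each $\tilde\mu_s$ by a tree structured measure $\nu_s$. Realize the slacks of the first two constraints by tree structured measures $\rho^0,\rho^1$. Set

$$p^0=\sum_s\nu_s+\rho^0,\qquad p^1=\sum_s\nu_s/s+\rho^1 .$$

Then $p\in\mathcal P(\mu)$, and superadditivity of the minimum gives $r_p\ge\eta f$ on $S$.

Both $r_p$ and $f$ are nondecreasing, and both become nonincreasing when divided by $t$. Hence $r_p\ge\eta f/(1+\varepsilon)$ on $[s_-,s_+]$. By (2), $f$ is constant for $t\ge s_+$ and proportional to $t$ for $t\le s_-$. The inequality therefore extends to all $t$, and Lemma 4.1 finishes the proof. ∎

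## D Proof of Lem. 5.1

Add a new value $\bot$ to every feature, and extend $\alpha$ by zero to the cells that contain it. For each original cell $(e,x_e)$, put mass $\kappa_e(x_e)$ on the assignment that equals $x_e$ on $e$ and $\bot$ elsewhere. Let $\mu^0$ be the marginals of this measure. They agree with $\kappa$ on the original cells, so $\alpha\cdot\mu^0=\alpha\cdot\kappa$.

For $0<\varepsilon<1$, let $\mu^1=\sum_j\varepsilon^jM\nu_j$ and $t_j=\varepsilon^{-j}$. Then $M\nu_j\le\min(\mu^0,t_j\mu^1)$, so $f(t_j)\ge|\nu_j|$ by (2).

The cells not used by $\nu_1,\dots,\nu_j$ have total $\mu^1$-mass $O(\varepsilon^{j+1})$. Every assignment that is not $j$-reachable contains such a cell. Thus, uniformly over $p\in\mathcal P(\mu)$,

$$r_p(t_j)\le p^0\{x:\alpha(x)\ge d_j\}+O(\varepsilon).$$

Also $\sum_j(d_j-d_{j+1})\mathbb 1[\alpha(x)\ge d_j]\le\alpha(x)$. If $p$ is $C$-least favorable, it follows that

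$$\sum_j(d_j-d_{j+1})|\nu_j|\le C\sum_j(d_j-d_{j+1})\,r_p(t_j)\le C\,\big(\alpha\cdot\kappa+O(\varepsilon)\big).$$

Such a $p$ exists for every $C>C(G)$ and every $\varepsilon$. Let $\varepsilon\to0$ and $C\to C(G)$. ∎

## E Proof of Thm. 5.2

The upper bounds follow from Theorem 4.2. Sections E.1 and E.2 prove the lower bounds for all trees, and Section E.3 treats spiders.

### E.1 A Construction That Survives Recombination

Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb P[\xi_i>u]=1/u$ for $u\ge1$. Define $h_\ell$ by

$$\frac1{h_\ell}=\mathbb E\Big[\frac{\ell}{\xi_1+\dots+\xi_\ell}\Big].$$

Suppose $2\ell$ pairwise disjoint edges $e_i$ of $G$ are *marked*, and that their indices are divided into groups $I$ and $J$ of size $\ell$. A *hub* is either a node on no marked edge or the midpoint of an unmarked edge, whose removal leaves no component containing edges of both groups.

**Lemma E.1.** *If $G$ has such a marking and a hub, then $C(G)\ge h_\ell$.*

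*Proof.* Fix $q>1$ and positive integers $N,D$. Let $\pi(m)=(1-1/q)q^{-m}$ for $m\ge0$, which is the law of $\lfloor\log_q\xi_1\rfloor$. For $j\in\{1,\dots,N\}$ and $g\in\{0,\dots,D\}^{2\ell}$, define an assignment $x^{j,g}$ as follows:

- Both endpoints of $e_i$ take the value $(g_i-j,\ g_{-i})$, where $g_{-i}$ omits coordinate $i$.
- Every other node takes the value $(j,g)$.

Let $\nu_j$ give $x^{j,g}$ the mass $q^j\prod_i\pi(g_i)$. Write $S_I(g)=\sum_{i\in I}q^{g_i}$, and define $S_J(g)$ likewise. The cell of $e_i$ whose endpoints both equal $(m,g_{-i})$ receives the weight

$$\frac{q^m}{2S_J(g)}\ \text{ if }i\in I,\qquad\frac{q^m}{2S_I(g)}\ \text{ if }i\in J .$$

All other cells have weight zero. This defines $\alpha$. We claim that Lemma 5.1 applies with $d_j=q^{-j}$.

Let $x$ be $j$-reachable. Tag each unmarked edge with a pair $(j',g)$, $j'\le j$, such that $x$ agrees with $x^{j',g}$ on that edge. The tags have two properties:

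- Two unmarked edges that meet at a node on no marked edge have the same tag, since the tag is the value of that node.
- Two unmarked edges that touch $e_l$ have vectors $g$ that agree outside coordinate $l$. This is because both endpoints of $e_l$ have the same value in $x$, and that value records $g_{-l}$.

In particular, the hub has a well defined tag $(j^*,g^*)$.

For $i\in I$, walk from the hub to the nearer endpoint of $e_i$. The last edge of the walk is unmarked; let $(j',g)$ be its tag. All marked edges touched earlier have indices in $I\setminus\{i\}$. Hence $g$ agrees with $g^*$ on $\{i\}\cup J$, and the weight of $x$ on $e_i$ is $q^{g_i^*-j'}/(2S_J(g^*))$. The same argument applies with $I$ and $J$ exchanged. Since every $j'$ is at most $j$,

$$\alpha(x)\ge q^{-j}\Big(\frac{S_I(g^*)}{2S_J(g^*)}+\frac{S_J(g^*)}{2S_I(g^*)}\Big)\ge q^{-j},$$

which proves the claim.

Under any $\nu_j$, the cell $(m,g_{-i})$ of $e_i$ has mass either zero or $(1-1/q)q^{-m}\prod_{l\ne i}\pi(g_l)$. The latter does not depend on $j$. There are $N+D$ possible values of $m$, and $q^{\lfloor\log_q\xi\rfloor}\ge\xi/q$. Therefore

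$$\alpha\cdot\kappa\le2\ell\,(N+D)(1-1/q)\ \mathbb E\Big[\frac{q}{2(\xi_1+\dots+\xi_\ell)}\Big]=(N+D)(1-1/q)\,\frac q{h_\ell}.$$

On the other hand,

$$\sum_j(d_j-d_{j+1})|\nu_j|\ge N(1-1/q)(1-q^{-D-1})^{2\ell}.$$

Apply Lemma 5.1, and let $N\to\infty$, then $D\to\infty$, then $q\to1$. ∎

### E.2 Concluding the Bound for All Trees

If $k\ge2$, mark two disjoint edges, and take as hub the midpoint of an edge on the path between them. Since $1/\xi_1$ is uniform on $(0,1)$, we obtain $C(G)\ge h_1=2$.

Now let $k\ge3$ and $\ell=\lfloor k/3\rfloor$, and fix a maximum matching. Take as hub a centroid of the $2k$ matched nodes, so that each component left by its removal contains at most $k$ of them. Each component then contains at most $\lfloor k/2\rfloor$ matching edges, and together they contain at least $k-1$.

If some component contains at least $\ell$ matching edges, the others together contain at least $\lceil k/2\rceil-1\ge\ell$. Otherwise, collect components until they first contain at least $\ell$ matching edges. They then contain at most $2\ell-2$, which leaves at least $\ell$. In both cases Lemma E.1 gives $C(G)\ge h_\ell$. It remains to prove the following estimate.

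**Lemma E.2.** *For $\ell\ge3$, $h_\ell\ge\ln\ell+\ln\ln\ell-O(1)$.*

*Proof.* With $\varphi(t)=\mathbb Ee^{-t\xi_1}$, we have $1/h_\ell=\ell\int_0^\infty\varphi(t)^\ell dt$. For $0<t\le1$,

$$1-\varphi(t)=t\int_0^\infty e^{-tu}\min(1,1/u)\,du\ge t\int_0^{1/t}(1-tu)\min(1,1/u)\,du\ge t\ln(1/t).$$

Thus $\varphi(t)\le e^{-t\ln(1/t)}$. Let $m>1$ solve $e^m=\ell m$, so that $m\ge\ln\ell+\ln\ln\ell$. We split the integral at $t_0=e^{-m/2}$.

Below $t_0$, substitute $t=se^{-m}$. In this range $z=[s\ln s]_+/m$ is at most $s/2$ and at most $s^2/m$. Using $e^z\le1+ze^z$,

$$\ell\int_0^{t_0}\varphi^\ell\le\frac1m\int_0^{e^{m/2}}e^{-s+s\ln s/m}\,ds\le\frac1m\int_0^\infty\Big(e^{-s}+\frac{s^2}{m}e^{-s/2}\Big)ds=\frac1m+\frac{16}{m^2}.$$

Above $t_0$, the bound $\xi_1\ge1$ gives $\varphi(t)\le\varphi(t_0)e^{-(t-t_0)}$. Hence

$$\ell\int_{t_0}^\infty\varphi^\ell\le\varphi(t_0)^\ell\le\exp(-e^{m/2}/2)=O(m^{-2}).$$

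So $1/h_\ell\le1/m+O(m^{-2})$, which gives $h_\ell\ge m-O(1)$. ∎

### E.3 The Exact Value on Spiders

Differentiation gives

$$\psi_k'(c)=k\ln(1+1/c)-\frac{1+kc}{c(1+c)},\qquad\psi_k''(c)=\frac{1-(k-2)c}{c^2(1+c)^2}.$$

The derivative $\psi_k'$ tends to $-\infty$ at zero and to $0$ at infinity. For $k\le2$ it is negative throughout, so $\gamma_k=\lim_{c\to\infty}\psi_k(c)=k$, and these cases are already settled. For $k\ge3$ it decreases beyond $1/(k-2)$, and so is positive there. We can therefore fix $c<1/(k-2)$ with $\psi_k'(c)=0$.

**An extremal coupling.** Following [15, 19], we construct a measure $\rho$ on $[0,\infty)^k$ with three properties:

- it is supported on $\sum_iu_i\ge1+kc$;
- on $(0,\infty)$, each marginal has density at most $u^{-2}$;
- its total mass is $k\ln(1+1/c)$.

We use the following theorem of Wang and Wang [18]. *If a probability law on $[a,b]$ has a nonincreasing density and mean at least $a+(b-a)/k$, then there are $k$ random variables with this law whose sum is constant.*

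The density $c(1+c)u^{-2}$ on $[c,1+c]$ has mean $c(1+c)\ln(1+1/c)$, which equals $c+1/k$ because $\psi_k'(c)=0$. The theorem gives a coupling with sum $1+kc$. Let $\rho_0$ be its law, divided by $c(1+c)$.

For $i=1,\dots,k$, let $\rho_i$ be the measure under which $u_i=w$ has density $w^{-2}$ on $(1+c,\infty)$, and all other coordinates equal $[1+kc-w]_+/(k-1)$. Set $\rho=\rho_0+\sum_i\rho_i$.

The first property is immediate. Each marginal of $\rho$ has density $u^{-2}$ on $(c,\infty)$. At $u\in(0,c)$ its density is $(k-1)^2w^{-2}$, where $w=1+kc-(k-1)u$. Since $w>1+c>(k-1)u$, this is at most $u^{-2}$. Finally,

$$|\rho|=\frac1{c(1+c)}+\frac k{1+c}=\frac{1+kc}{c(1+c)}=k\ln(1+1/c).$$

**The instance.** Fix $q>1$, and let $g_i=\lceil\log_qu_i\rceil$, with $g_i=-\infty$ when $u_i=0$. Let $\rho_D$ be the image of $\rho$, restricted to the vectors $g$ whose finite coordinates lie in $[-D,D]$. Then $|\rho_D|\to|\rho|$ as $D\to\infty$, and $\rho_D\{g_i=m\}\le(q-1)q^{-m}$ for every integer $m$.

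For $j=1,\dots,N$, let $\nu_j$ give mass $q^j\rho_D(g)$ to the assignment with value $(j,g)$ at the center and value $g_i-j$ at both nodes of leg $i$. The cell $(m,m)$ of each outer edge has weight $q^m$, where $q^{-\infty}=0$. All other cells have weight zero.

A $j$-reachable assignment is determined by its value $(j',g)$ at the center, and $j'\le j$. Its weight is $q^{-j'}\sum_iq^{g_i}$, which is at least $d_j=(1+kc)q^{-j}$. Each weighted cell $(m,m)$ has $\kappa\le(q-1)q^{-m}$, so $\alpha\cdot\kappa\le k(N+2D)(q-1)$. Lemma 5.1 gives

$$C(G)\ge\frac{N(1+kc)(1-1/q)\,|\rho_D|}{k(N+2D)(q-1)} .$$

Letting $N\to\infty$, then $D\to\infty$, then $q\to1$, we obtain $C(G)\ge\psi_k(c)\ge\gamma_k$. ∎

## F Proof of Thm. 5.3

Fix $N\ge2$ and put $B=N^2$. In each case we construct marginals for which every $C$-least favorable distribution has $C\ge N/2$.

### F.1 Cycles

Choose a chordless cycle with nodes $1,2,\dots,\ell$. Make all other features constant, and use the marginals along the cycle to force $X_3=\dots=X_\ell$. This reduces the claim to the triangle.

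Let $X_1\in\{0,\dots,N\}$. Let $X_2$ and $X_3$ range over the union of the cyclic groups $H_j=\mathbb Z/B^j\mathbb Z$, $j=1,\dots,N$, which are disjoint except that their zeros are identified.

- Let $\mu^0$ be the marginals of the measure with unit mass on $(0,a,a)$ for each value $a$, and on $(j,a,a+1)$ for each $j\ge1$ and $a\in H_j$.
- Let $\mu^1$ be the marginals of the measure with mass $B^{-2j}$ on $(j,a,a)$ for each $j\ge1$ and $a\in H_j$.

The marginals $\mu^1$ force $X_2=X_3$, so they determine $p^1$.

Under any feasible $p^0$, an assignment with $x_1=j\ge1$ has the form $(j,a,a)$ or $(j,a,a+1)$ with $a\in H_j$. The marginals on the edges $12$ and $13$ give

$$p^0(j,a,a)+p^0(j,a,a+1)=1=p^0(j,a+1,a+1)+p^0(j,a,a+1).$$

Hence $p^0(j,a,a)=\lambda_j$ does not depend on $a$. The cell $(x_2,x_3)=(0,0)$ has mass $1$, so $\sum_j\lambda_j\le1$. At $t_j=B^{2j}$,

$$r_p(t_j)=\sum_lB^l\min\{\lambda_l,B^{2(j-l)}\}\le B^j(\lambda_j+N/B).$$

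For each $j$, the value $\lambda_j=1$ is feasible. To attain it, replace $(0,a,a)$ and $(j,a,a+1)$ by $(j,a,a)$ and $(0,a,a+1)$ for all $a\in H_j$, which preserves the marginals. Thus $f(t_j)\ge B^j$ for every $j$. But every $p$ has some $\lambda_j\le1/N$, and for that $j$ we get $r_p(t_j)\le2f(t_j)/N$.

### F.2 Three Labels

Choose two nonadjacent nodes $1$ and $2$, and make all other features constant. The only constraints are then the marginals of $(X_1,Y)$ and $(X_2,Y)$.

Let $Y\in\{-1,0,1\}$ and $X_2\in\{1,\dots,N\}$, and give $(X_2,Y)=(j,y)$ the mass $B^{jy}$. Let $X_1\in\{0,1\}$, where $X_1=1$ occurs only with $Y=0$ and has mass $N-1$. The elements of $\mathcal P(\mu)$ correspond to probability vectors $\lambda$, through $\lambda_j=p(X_1=0,X_2=j,Y=0)$.

Consider the losses $L_j(a,y)=B^{-jy}\,\mathbb 1[a=y]$ with actions $a\in\{-1,0,1\}$. They ask the predictor to rule out one label. Inputs with $x_1=1$ contribute no risk, so

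$$R(p,L_j)=\sum_l\min\{\lambda_l,B^{-|l-j|}\}\in[\lambda_j,\ \lambda_j+N/B].$$

Therefore $R^*(L_j)\ge1$ for every $j$, while every $p$ has $R(p,L_j)\le2/N$ for some $j$. ∎
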